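# How Many Auxiliary Nodes Do Graph Cuts Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An energy function of binary variables is usually minimized via graph cuts by building a small graph for each term and adding these graphs together. With $n$ variables and terms of a fixed order $k$, this takes $O(n^k)$ auxiliary nodes. Counting parameters gives a lower bound of only $\Omega(n^{k/2})$, and $O(n^{\lceil k/2\rceil})$ nodes would suffice if edge weights could be negative. In this paper we show that the term-by-term construction is close to optimal in the worst case. Our results concern exact representations of sums of graph-representable terms.

There are three main results. First, for every $k\ge 10^6$ we construct a term whose copies need one node each, on any $k$-partite family of cliques. The worst case is therefore $\Theta(n^k)$. Second, for every $k\ge3$ the worst case for sums of robust Potts terms is $\Theta(n^{k-1})$. For $k=3$ and $k=4$ no other terms have a larger exponent. Third, for $k=3$ the worst case lies between $(\frac16-o(1))n^2$ and $\frac12n^2$, and almost every graph-representable function needs $\Omega(n^2/\log n)$ nodes. For $5\le k<10^6$ our general bounds differ by a factor of $n$.

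## 1 Introduction and summary of results

Kolmogorov and Zabih [12] showed that a sum of functions of up to three binary variables can be represented by a graph exactly when it is regular, that is, submodular (see also [3]). Their construction uses one auxiliary node for each triple and then adds the graphs of the terms. The same method applies to many terms of higher order [7, 11, 18], although some regular functions of four variables have no graph [18].

When cliques overlap heavily, the auxiliary nodes far outnumber the variables. One remedy is to shrink the graph of each term; for example, two auxiliary nodes suffice for any graph-representable function of four variables [14]. For a fixed order this saves only a constant factor. Larger savings require different terms to share nodes, as in [4, 6].

Sharing is very effective if negative edge weights are allowed. Substituting a new variable [15] for each product of at most $\lceil k/2\rceil$ variables makes any function of degree $k$ quadratic. This uses $O(n^{\lceil k/2\rceil})$ new variables, but the result generally cannot be minimized by a graph cut. Anthony, Boros, Crama and Gruber [1] proved by a dimension count that almost all functions of degree $k$ need $\Omega(n^{k/2})$ new variables. Their bound also applies to graph cuts, and to our knowledge it is the best previous lower bound for fixed $k$. Exponential lower bounds are known when the order is unrestricted, in the setting of mimicking networks [10, 13].

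A dimension count cannot go further, since a graph with $n^{k/2}$ nodes already has about $n^k$ edge weights. The goal of this paper is to find out how much sharing is possible when the weights must be non-negative.

### 1.1 Summary of our results

Let $N_k(n)$ be the number of auxiliary nodes needed, in the worst case, for a sum of graph-representable terms that each involve at most $k$ of $n$ variables. The graph may be arbitrary, and need not be built term by term. Throughout, $k$ is fixed and $n$ grows.

| Order | Dimension count | Term by term | $N_k(n)$, this paper |
|---|---|---|---|
| $k=3$ | $\Omega(n^{3/2})$ | $O(n^3)$ | $\Theta(n^2)$ |
| $k=4$ | $\Omega(n^2)$ | $O(n^4)$ | $\Theta(n^3)$ |
| $5\le k<10^6$ | $\Omega(n^{k/2})$ | $O(n^k)$ | $\Omega(n^{k-1})$ |
| $k\ge10^6$ | $\Omega(n^{k/2})$ | $O(n^k)$ | $\Theta(n^k)$ |

The lower bounds are our main contribution. The upper bounds come from known constructions, with ties broken so that nodes can be merged. The last row follows from an exact statement: for a suitable term, a graph must have at least as many auxiliary nodes as the energy has cliques. We have not optimized the constant $10^6$, and we do not know the first order at which the exponent becomes $k$.

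The worst-case lower bounds use pairs of configurations at which the submodular inequality holds with equality. Each such pair forbids certain edges in every graph for the energy. For our hardest term, enough edges are forbidden that each clique can be traced to a node of its own.

### 1.2 Organization

Sections 2 and 3 fix notation and state the problem. Section 4 gives our theorems for order three, and section 5 gives those for higher orders. Section 6 describes the constructions, including the hard term. The proofs are in section 7.

## 2 Overview of graph cuts

Take a directed graph with non-negative capacities, two terminals, and a set $V$ of other nodes. Describe a cut by the set $Y\subseteq V$ of nodes on the sink side, or by its indicator vector $y$. An edge $(a,b)$ of capacity $w$ costs $w(1-y_a)y_b$, and an edge at a terminal costs an affine function of one variable. Up to an additive constant, the cut costs are therefore exactly the functions

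$$h(y)=c+\sum_{a\in V}c_ay_a-\sum_{\{a,b\}\subseteq V}w_{ab}\,y_ay_b,\qquad w_{ab}\ge0, \tag{1}$$

where the last sum is over pairs of distinct nodes [9, 12]. We work with (1) directly. Nodes $a$ and $b$ are *adjacent* if $w_{ab}>0$.

We identify binary vectors with sets. We write $\bar x=1-x$, $x_S=\prod_{u\in S}x_u$, $A+u=A\cup\{u\}$ and $A-u=A\setminus\{u\}$. The *coefficients* of a function are those of its multilinear polynomial. As in [12], $\mathcal F^k$ is the class of sums of functions of at most $k$ variables.

## 3 Counting auxiliary nodes

Let $E$ be a real function on the subsets of a set $X$ of $n$ variables.

**Definition 3.1** *A* graph for $E$ *is a function $h$ of the form (1), on a set $V\supseteq X$, such that*

$$E(A)=\min\{h(Y):Y\cap X=A\}\qquad\text{for all }A\subseteq X.$$

*A set attaining this minimum is* optimal for $A$. *The nodes of $V\setminus X$ are* auxiliary. *If $E$ has a graph, it is* graph-representable, *and $\operatorname{aux}(E)$ is the smallest number of auxiliary nodes in such a graph.*

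This is the notion of representability in [12, definition 3.1]. The number $N_k(n)$ is the maximum of $\operatorname{aux}(E)$ over all sums of graph-representable terms of at most $k$ variables. It is non-decreasing in $n$, since an unused variable can be fixed to 0.

Most of our examples have the following form.

**Definition 3.2** *Let $X$ be partitioned into non-empty* parts *$P_1,\dots,P_k$. A* transversal *is a set $T=\{u_1,\dots,u_k\}$ with $u_i\in P_i$. Given a function $g$ of $k$ variables and a family $\mathcal H$ of transversals, a* $k$-partite sum of $g$ over $\mathcal H$ *is a function*

$$E(x)=\sum_{T=\{u_1,\dots,u_k\}\in\mathcal H}\beta_T\;g(x_{u_1},\dots,x_{u_k}),\qquad \beta_T>0 .$$

## 4 The class $\mathcal F^3$

By the regrouping theorem of [12], every graph-representable function in $\mathcal F^3$ is a sum of graph-representable terms of at most three variables. Thus $N_3(n)$ is the worst case over the whole class characterized there.

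**Theorem 4.1 (order three)** *We have*

$$\left(\tfrac16-o(1)\right)n^2\le N_3(n)\le\tfrac12n^2 .$$

*Moreover, let $\mathcal H$ be a family of triples, any two of which share at most one variable. If $E=-\sum_{T\in\mathcal H}\beta_Tx_T$ with all $\beta_T>0$, then $\operatorname{aux}(E)=|\mathcal H|$.*

So the construction of [12] is exactly optimal for these functions, while it can be improved by a factor of order $n$ when all triples occur. Nearly quadratic size is also typical.

**Theorem 4.2 (typical functions)** *Let $E\in\mathcal F^3$ be graph-representable, and suppose that its $\binom n3$ cubic coefficients are linearly independent over $\mathbb Q$. If $n$ exceeds an absolute constant, then*

$$\operatorname{aux}(E)\ge\frac{n^2}{50\log_2n}-n .$$

The graph-representable functions have non-empty interior in $\mathcal F^3$, and the independence condition fails only on a set of measure zero.

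## 5 Higher-order classes of energy functions

Our main theorem says that adding graphs term by term cannot be improved in general.

**Theorem 5.1 (no sharing)** *For every $k\ge10^6$ there is a graph-representable function $g$ of $k$ variables with the following property. For every family $\mathcal H$ of transversals, every $k$-partite sum $E$ of $g$ over $\mathcal H$ satisfies*

$$|\mathcal H|\le\operatorname{aux}(E)\le|\mathcal H|+\binom n2 .$$

A familiar term comes within a factor of order $n$ of this worst case at every order $k\geq 3$. Let

$$r_k(x)=\min\{2,\ \bar x_1+\dots+\bar x_k\}.$$

This is a one-sided robust Potts term [11]: it counts the variables that differ from the label 1, and truncates the count at 2. It is a *concave cardinality term*, meaning a concave function of $x_1+\dots+x_k$.

**Theorem 5.2 (robust Potts terms)** *Fix $k\ge3$. If all parts have size $q$, then every $k$-partite sum of $r_k$ over all transversals needs $\Omega(q^{k-1})$ auxiliary nodes. Conversely, $O(n^{k-1})$ auxiliary nodes suffice for every sum of concave cardinality terms of at most $k$ variables.*

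**Theorem 5.3 (worst case)** *For fixed $k\ge3$, the number $N_k(n)$ is $\Omega(n^{k-1})$ and $O(n^k)$. It is $\Theta(n^{k-1})$ for $k\in\{3,4\}$, and $\Theta(n^k)$ for $k\ge10^6$.*

### 5.1 Example: the cost of non-negative weights

Take parts of size $q=n/k$, and let $E$ be the sum of a term over all transversals with unit weights. Then $E$ is a polynomial of degree at most $k$ in the counts $\sum_{u\in P_i}x_u$.

Suppose that we drop the condition $w_{ab}\ge0$. Introduce $O(\log n)$ bits $b_{ij}$, and force them to encode the counts by adding large multiples of

$$\Big(\sum_{u\in P_i}x_u-\sum_j2^jb_{ij}\Big)^2 .$$

Now $E$ is a polynomial of degree at most $k$ in these bits. Substitution [15] makes it quadratic with $O(\log^kn)$ auxiliary variables in total.

With non-negative weights, the same energy needs $\Omega(n^{k-1})$ nodes when the term is $r_k$. It needs at least $(n/k)^k$ nodes for the term of theorem 5.1. Already for $k=3$, the sign condition raises the cost from $O(\log^3n)$ to $\Omega(n^2)$.

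## 6 Example constructions

Fix a graph and choose an optimal set for every configuration. Each auxiliary node then becomes a Boolean function of the variables, which we call its *node function*. A term has *width at most $j$* if, for some graph and some such choice, every node function depends on at most $j$ variables.

The next theorem is the standard device of merging nodes that behave alike [8, 14], applied across terms.

**Theorem 6.1 (sharing)** *Let $E$ be a sum of terms, each given with a graph and a choice of optimal sets. Then $\operatorname{aux}(E)$ is at most the number of distinct node functions. In particular, if all terms have width at most $j\le n$, then $\operatorname{aux}(E)\le2^{2^j}\binom nj$.*

Complementing all variables and auxiliary nodes preserves both the form (1) and the width. Each construction below therefore also applies to the complemented term.

**Negative monomials.** For $j\in I$ we have

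$$-x_I=\min_y\;y\Big(\sum_{i\in I-j}\bar x_i-x_j\Big). \tag{2}$$

This is the construction of [7, 12]. The choice $y=x_{I-j}$ is always optimal, and it ignores $x_j$.

**Concave cardinality terms.** Such a term is an affine function plus a non-negative combination of the functions

$$\min_y\;y\,(t-x_1-\dots-x_k),\qquad t\in\{1,\dots,k-1\}.$$

It is optimal to take $y=1$ exactly when $x_1+\dots+x_{k-1}\ge t$. So the width is at most $k-1$.

**Fans.** Let $I_1,\dots,I_r$ be incomparable sets with union $I$, such that any two of them already have union $I$. Their *upper fan* [18] equals $-2$ if $x_I=1$. Otherwise it equals $-1$ if some $x_{I_l}=1$, and 0 if not. *Lower fans* are obtained by complementing the variables.

For $r\le1$ an upper fan is a constant or a negative monomial. For $r\ge2$ the sets $C_l=I\setminus I_l$ are disjoint and non-empty. Put $K=\bigcap_lI_l$ and, following [18], consider

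$$y\Big(2\sum_{i\in K}\bar x_i+\sum_{l=1}^r\bar z_l-2\Big)+\sum_{l=1}^rz_l\sum_{i\in C_l}\bar x_i .$$

For either value of $y$, the choice $z_l=x_{C_l}$ is optimal. Minimizing over $y$ then gives the fan. It is optimal to take $y=1$ exactly when $x_K=1$ and at most one of $z_1,\dots,z_{r-1}$ is zero. This choice ignores $C_r$, and each $z_l$ ignores the other sets $C_{l'}$. Hence a fan of $k$ variables has width at most $k-1$.

**The hard term.** In the constructions above, some variable is too light to do more than break a tie. We now build a term in which every variable is heavy in some configurations.

Let $k\ge10^6$. Let $\Gamma$ be a bipartite graph on $\{1,\dots,k\}$ with no 4-cycle and with minimum degree at least 300. Put

$$\varphi(x)=\sum_{ij\in\Gamma}x_ix_j+\sum_{i=1}^k2^{-i}x_i,\qquad g(x)=\min\{0,\ \theta-\varphi(x)\}. \tag{3}$$

Here $\theta\in(95,96)$ is chosen so that the coefficient of $x_1\cdots x_k$ in $g$ is non-zero. In the notation of [12], this says $\pi(g)\neq0$. Lemma 7.3 shows that $\Gamma$ and $\theta$ exist. A graph for $g$ is

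$$y\Big(\theta-\sum_i2^{-i}x_i\Big)+\sum_{ij\in\Gamma}z_{ij}\,(\bar x_i+\bar x_j-y). \tag{4}$$

Indeed, $z_{ij}=x_ix_j$ is optimal for either value of $y$, and this choice leaves $y(\theta-\varphi(x))$.

## 7 Proofs

Section 7.1 proves the upper bounds, and section 7.2 collects the facts about optimal sets that all the lower bounds use. Sections 7.3, 7.4 and 7.5 treat order three, robust Potts terms and the hard term. The lower bounds of theorem 5.3 follow from theorems 5.1 and 5.2, with parts of size $\lfloor n/k\rfloor$.

### 7.1 Constructive proof of the upper bounds

To prove theorem 6.1, add the graphs of the terms, keeping their auxiliary nodes disjoint. This gives a graph for $E$. Now identify auxiliary nodes that have the same node function. The form (1) is preserved, because $y_a^2=y_a$. No minimum decreases, since we have only restricted the assignments. No minimum increases, since the chosen optimal sets remain available. ∎

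The upper bounds follow.

- *Order three.* By [12, theorem 6.2 and section 7.4], a regular function in $\mathcal F^3$ is a regular quadratic function plus non-negative multiples of terms $-x_ux_vx_t$ and $-\bar x_u\bar x_v\bar x_t$. Split $X$ into two halves, as in [2]. Every triple contains a pair $u,v$ from one half, and there are at most $n^2/4$ such pairs. By (2), the node functions $x_ux_v$ and $1-\bar x_u\bar x_v$ for these pairs suffice.
- *Order four.* Up to an affine function, every graph-representable function of four variables is a non-negative combination of fans of those variables [18, theorem 3.8 of the arXiv version]. These have width at most 3, so $N_4(n)=O(n^3)$.
- *Order $k$.* Every graph-representable term has width at most $k$, and concave cardinality terms have width at most $k-1$.
- *The hard term.* In a sum of copies of (4), there is one node $y$ for each transversal. Every other node function is a product of two variables. This gives at most $|\mathcal H|+\binom n2$ nodes.

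### 7.2 Basic lemmas

From now on $h$ is an arbitrary graph for the energy $E$ under discussion. Call a pair $A,B\subseteq X$ *tight* if

$$E(A)+E(B)=E(A\cap B)+E(A\cup B).$$

Nested pairs are always tight. The following lemma is the usual uncrossing argument; the lattice and monotonicity statements are classical [17].

**Lemma 7.1 (uncrossing lemma)** *Every $A$ has a smallest optimal set $Y^-(A)$ and a largest optimal set $Y^+(A)$. Both are monotone in $A$. If the pair $A,B$ is tight, and $Y,Z$ are optimal for $A,B$ respectively, then:*

1. *$Y\cap Z$ is optimal for $A\cap B$, and $Y\cup Z$ is optimal for $A\cup B$;*
2. *no node of $Y\setminus Z$ is adjacent to a node of $Z\setminus Y$;*
3. *$Y^+(A\cap B)=Y^+(A)\cap Y^+(B)$ and $Y^-(A\cup B)=Y^-(A)\cup Y^-(B)$.*

PROOF: From (1),

$$h(Y)+h(Z)=h(Y\cap Z)+h(Y\cup Z)+\sum_{a\in Y\setminus Z,\ b\in Z\setminus Y}w_{ab}.$$

The first two terms on the right are at least $E(A\cap B)$ and $E(A\cup B)$. Tightness therefore gives statements 1 and 2. Taking $A=B$ shows that $Y^\pm(A)$ exist, and taking $A\subseteq B$ shows that they are monotone. In statement 3, one inclusion of each identity follows from statement 1 and the other from monotonicity. ∎

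For disjoint sets of nodes $C$ and $Z$, write

$$\Delta(C\mid Z)=h(Z\cup C)-h(Z).$$

This depends on $Z$ only through the set of neighbors of $C$ that lie in $Z$. It cannot increase when that set grows.

Every $k$-partite sum has the following property.

**(T1)** If $A$ and $B$ differ only inside one part, then the pair $A,B$ is tight.

The reason is that $A\cap T$ and $B\cap T$ are nested for every transversal $T$.

### 7.3 Lower bounds for the class $\mathcal F^3$

PROOF OF THEOREM 4.1: Let $E=-\sum_{T\in\mathcal H}\beta_Tx_T$ be as in the statement. By (2), $\operatorname{aux}(E)\le|\mathcal H|$.

Fix $T\in\mathcal H$. Put $Y_0=Y^+(\emptyset)$ and $Y_u=Y^+(\{u\})$. Since $E$ vanishes on sets of size at most two, any two singletons form a tight pair. So the three sets $Y_u\setminus Y_0$ with $u\in T$ are disjoint, and no edge joins two of them. Therefore

$$h\Big(\bigcup_{u\in T}Y_u\Big)=h(Y_0)+\sum_{u\in T}\Delta(Y_u\setminus Y_0\mid Y_0)=0>E(T).$$

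It follows that $Y^+(T)$ contains a node $a_T$ outside this union. This node is auxiliary.

Let $T'\ne T$ be another triple of $\mathcal H$. No third member of $\mathcal H$ lies in $T\cup T'$, since it would share two variables with $T$ or with $T'$. So the pair $T,T'$ is tight, and $Y^+(T)\cap Y^+(T')=Y^+(T\cap T')$. This set is contained in $Y_u$ for some $u\in T$. Thus $a_T\notin Y^+(T')$, and the nodes $a_T$ are distinct.

Finally, Steiner triple systems provide such families with $n(n-1)/6$ triples whenever $n\equiv1,3\pmod 6$. ∎

PROOF OF THEOREM 4.2: Let $N=|V|$, and suppose that $N\le n^2/(50\log_2n)$. Let $y_a(A)$ be the indicator of $a\in Y^+(A)$. Let $W$ be the real span of the functions $1$, $y_a$ and $y_ay_b$. It contains all quadratic polynomials, because $y_u=x_u$ for $u\in X$.

We first show that $W$ contains every cubic monomial $x_T$. Choose a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb Q$ that sends the coefficient of $x_T$ in $E$ to 1 and the other cubic coefficients to 0. Applying $\psi$ to the identity $E(A)=h(Y^+(A))$ shows that $\psi\circ E\in W$. This function is $x_T$ plus a quadratic polynomial.

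Now insert the variables one at a time in random order. Each node enters $Y^+$ at most once, and there are at least $n/4$ integers in $[n/3,2n/3]$. So for some $\ell$ in this range and some variable $u$, the set

$$S(A)=Y^+(A+u)\setminus Y^+(A)$$

has average size at most $4N/n$ over the $\ell$-subsets $A$ of $X-u$. For at least half of these subsets its size is at most $8N/n$. For large $n$ this gives at least $2^{0.9n}$ subsets, on which $S(A)$ takes at most $(N+1)^{8N/n}\le2^{0.32n}$ values. Hence $S(A)$ is constant on a family $\mathcal A$ of at least $2^{n/2}$ subsets.

On $\mathcal A$, each difference $y_a(A+u)-y_a(A)$ is constant. So for every $f\in W$, the function $f(A+u)-f(A)$ on $\mathcal A$ is a linear combination of $1$ and the $y_a$. Taking $f=x_ux_vx_{v'}$, we find that the products $x_vx_{v'}$ with $v,v'\ne u$ span a space of dimension at most $N+1$ on $\mathcal A$.

On the other hand, $|\mathcal A|>\sum_{j\le n/10}\binom nj$. By the Sauer–Shelah lemma [16], there is a set of $d>n/10$ variables on which $\mathcal A$ realizes all $2^d$ patterns. The products of pairs of these variables are independent on $\mathcal A$. Thus $N+1\ge\binom d2$, which is a contradiction for large $n$. ∎

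### 7.4 Proof of the robust Potts theorem

A *minterm* of a node $a$ is an inclusion-minimal set $A$ with $a\in Y^+(A)$.

**Lemma 7.2** *In a graph for a $k$-partite sum, each node has at most $\kappa=k!\,2^{k^2}$ minterms of size at most $k$.*

PROOF: The sunflower lemma [5] says that among more than $k!(r-1)^k$ sets of size at most $k$, there are $r$ whose pairwise intersections all coincide. So if the claim fails for $a$, it has $2^k$ minterms $S\cup Q$, where the sets $Q$ are disjoint from each other and from $S$.

Pair up these minterms. For a pair $S\cup Q$, $S\cup Q'$, put $C=S\cup((Q\cup Q')\setminus P_1)$. By monotonicity, $a$ belongs to both $Y^+(C\cup(Q\cap P_1))$ and $Y^+(C\cup(Q'\cap P_1))$. By (T1) and the uncrossing lemma, $a\in Y^+(C)$.

We obtain $2^{k-1}$ sets $C$ with $a\in Y^+(C)$, whose portions outside $S$ are disjoint and avoid $P_1$. Repeating the step for $P_2,\dots,P_k$ gives $a\in Y^+(S)$. This contradicts the minimality of the original sets. ∎

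Let $E$ be as in theorem 5.2, and fix a transversal $T$. We have

$$r_k=2-\sum_i\prod_{j\ne i}x_j+(k-2)\,x_1\cdots x_k .$$

So $E$ is constant on sets of size at most $k-2$, and its coefficient of $x_T$ is positive. We claim that some auxiliary node has minterms $M,M'\subseteq T$, possibly equal, with $|M\cup M'|\ge k-1$.

Suppose first that some node has two distinct minterms $M,M'\subseteq T$. This node is auxiliary. The pair $M,M'$ is not tight, since otherwise the node would lie in $Y^+(M\cap M')$. Hence $|M\cup M'|\ge k-1$.

Otherwise, on the subsets $A$ of $T$, the indicator of $a\in Y^+(A)$ is zero or a single monomial for every node $a$. Substitute these indicators into (1). The quadratic terms contribute only non-positive coefficients, so the positive coefficient of $x_T$ requires a linear term. The corresponding node has $T$ as a minterm, and it is auxiliary. This proves the claim.

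Each node has at most $\kappa^2$ pairs $M,M'$, and a set of at least $k-1$ variables lies in at most $q$ transversals. Therefore $\operatorname{aux}(E)\ge q^{k-1}/\kappa^2$. ∎

### 7.5 Proof of the no-sharing theorem

We will label nodes with transversals, by testing which variable of each part can switch them on. Adjacent nodes will receive equal labels, so the energy splits according to the labels. The monomial $x_T$ then forces the label $T$ to occur. Labels may depend on the configuration, and the last step finds a node for which they do not.

#### 7.5.1 Properties of the hard term

**Lemma 7.3** *For $k\ge10^6$, a graph $\Gamma$ and a number $\theta$ as required in (3) exist.*

PROOF: By Bertrand's postulate there is a prime $p$ with $\sqrt{k/2}\le p\le\sqrt{2k}+2$. List the points of $\mathbb F_p^2$ column by column and take the first $\lceil k/2\rceil$. List the non-vertical lines slope by slope and take the first $\lfloor k/2\rfloor$. Their incidence graph $\Gamma$ is bipartite and has no 4-cycle. We have taken at least $\lfloor(k-1)/(2p)\rfloor\ge300$ complete columns, and at least as many complete parallel classes as this bound. So all degrees are at least 300.

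The coefficient of $x_1\cdots x_k$ in $g$ is

$$\tau(\theta)=\sum_{x\in\{0,1\}^k}(-1)^{k-|x|}\min\{0,\theta-\varphi(x)\}.$$

The fractional part of $\varphi(x)$ determines $x$, so the slope of $\tau$ changes at every value of $\varphi$. A vertex together with 95 of its neighbors gives a value in $(95,96)$. Hence $\tau$ is not identically zero on this interval. ∎

Let $E$ be a $k$-partite sum of $g$ over $\mathcal H$. For each $i$, choose three disjoint sets of 100 neighbors of $i$ in $\Gamma$. Let $B_{i1},B_{i2},B_{i3}\subseteq X$ be the unions of the corresponding parts, and put $B_i=B_{i1}\cup B_{i2}\cup B_{i3}$.

**Lemma 7.4** *The following pairs are tight.*

**(T2)** *Any two subsets of a set of at most 24 variables.*

**(T3)** *Any two subsets of $D\cup B_i$, where $D\subseteq X\setminus P_i$ and $|D|\le17$.*

**(T4)** *The pair $M-v$, $M-v'$, where $M\supseteq B_{ij}\cup P_i$, and $v,v'$ are distinct variables of $M\setminus(B_{ij}\cup P_i)$ whose parts are equal or non-adjacent in $\Gamma$.*

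PROOF: Any 24 vertices of $\Gamma$ span at most 71 edges. Otherwise their average degree would be at least 6, and they would contain at least $24\binom62>\binom{24}2$ paths of length two. Two of these paths would form a 4-cycle. So on the sets in (T2) every term has $\varphi<72$, and $E$ vanishes.

In (T3), the parts of $B_i$ span no edge. Each part that meets $D$ is adjacent to at most one of them, since two such edges would form a 4-cycle with $i$. Thus every term has $\varphi<71+17+1<\theta$, and again $E$ vanishes.

On sets containing $B_{ij}\cup P_i$, every term has $\varphi\ge100>\theta$. There $E$ agrees with a quadratic polynomial whose products involve only adjacent parts. This gives (T4). ∎

#### 7.5.2 Responses

Let $u\in P_i$ and $D\subseteq X\setminus P_i$. A node $a$ *responds to $u$ over $D$* if

$$a\in Y^+\big((D\cup B_{ij})+u\big)\qquad\text{for }j=1,2,3 .$$

This remains true when $D$ is enlarged within $X\setminus P_i$.

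**Lemma 7.5 (existence)** *Let $a\in Y^-(A)$. For every $i$, the node $a$ responds to some $u\in P_i$ over some $D\subseteq A\setminus P_i$ with $|D|\le6$.*

PROOF: For each $j$, choose a minimal $D_j\subseteq A$ such that $a\in Y^-(M)$, where $M=D_j\cup B_{ij}\cup P_i$. By minimality, $D_j$ is disjoint from $B_{ij}\cup P_i$.

Suppose that $|D_j|\ge3$. Since $\Gamma$ has no triangle, two variables $v,v'\in D_j$ have equal or non-adjacent parts. By (T4), $Y^-(M)=Y^-(M-v)\cup Y^-(M-v')$, which contradicts minimality. So $|D_j|\le2$.

Put $D=D_1\cup D_2\cup D_3$ and $C_j=D\cup B_{ij}$. Repeated use of (T1) gives

$$Y^-(C_j\cup P_i)=\bigcup_{u\in P_i}Y^-(C_j+u).$$

So for each $j$ there is $u_j\in P_i$ with $a\in Y^+(C_j+u_j)$.

If $u_j\ne u_l$, then monotonicity and (T1) give $a\in Y^+(C_j\cup C_l)$. If $u_j$ differs from both of the other two variables, we obtain two such sets, and their intersection is $C_j$. Then (T3) gives $a\in Y^+(C_j)$, so $u_j$ can be replaced by any variable of $P_i$. We may therefore take for $u$ a most frequent value among $u_1,u_2,u_3$. ∎

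**Lemma 7.6 (agreement)** *Let $D\subseteq X\setminus P_i$ with $|D|\le17$. Let $a,b\notin Y^+(D)$ be equal or adjacent nodes. If they respond over $D$ to $u\in P_i$ and $u'\in P_i$ respectively, then $u=u'$.*

PROOF: Put $C_j=D\cup B_{ij}$. By (T3), $Y^+(C_j)\cap Y^+(C_l)=Y^+(D)$ for $j\ne l$. So each of $a,b$ lies in at most one of the three sets $Y^+(C_j)$. Choose $C=C_j$ with $a,b\notin Y^+(C)$.

If $u\ne u'$, then (T1) gives $Y^+(C+u)\cap Y^+(C+u')=Y^+(C)$. Hence

$$a\in Y^+(C+u)\setminus Y^+(C+u'),\qquad b\in Y^+(C+u')\setminus Y^+(C+u).$$

So $a\neq b$, and by the uncrossing lemma they are not adjacent. This is a contradiction. ∎

#### 7.5.3 Seeds and labels

Call a set of variables *small* if it has at most 12 elements. A node $a$ is *seeded* if $a\in Y^+(D)$ for some small $D$. By (T2) these sets $D$ are closed under intersection. So there is a least one, the *seed* $S_a$. A variable $u$ has seed $\{u\}$.

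Adjacent seeded nodes have nested seeds. Otherwise their edge would join $Y^+(S_a)\setminus Y^+(S_b)$ to $Y^+(S_b)\setminus Y^+(S_a)$, contrary to (T2).

For $A\subseteq X$ define

$$K(A)=\bigcup_{D\subseteq A\text{ small}}Y^+(D),\qquad R(A)=Y^-(A)\setminus K(A),\qquad Y(A)=K(A)\cup R(A).$$

Thus $K(A)$ consists of the seeded nodes whose seeds lie in $A$, and $R(A)$ contains only auxiliary nodes. The set $Y(A)$ is optimal for $A$: add the sets $Y^+(D)$ to $Y^-(A)$ one at a time, and apply the uncrossing lemma to nested pairs.

**Lemma 7.7** *Let $C\subseteq R(A)$. Let $Z$ be optimal for some configuration and disjoint from $C$. If $Z$ contains every neighbor of $C$ in $Y(A)\setminus C$, then $C$ is empty.*

PROOF: Otherwise $Y(A)\setminus C$ does not contain $Y^-(A)$, so it is not optimal for $A$. Hence

$$\Delta(C\mid Z)\le\Delta(C\mid Y(A)\setminus C)<0 .$$

Since $C$ consists of auxiliary nodes, this contradicts the optimality of $Z$. ∎

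Now fix $T\in\mathcal H$, and consider only configurations $A\subseteq T$. Let $a\in R(A)$. By lemma 7.5, for each $i$ the node $a$ responds to some $u_i\in P_i$ over a subset of $A\setminus P_i$ of size at most 6.

The variable $u_i$ is unique. Indeed, the union $D$ of two such subsets is small and lies in $A$. So $a\notin Y^+(D)$, and lemma 7.6 applies. We call the transversal

$$\lambda(a,A)=\{u_1,\dots,u_k\}$$

the *label* of $a$ at $A$. We do not assume that it belongs to $\mathcal H$.

**Lemma 7.8** *Let $A\subseteq T$ and $a\in R(A)$.*

1. *If $A'\subseteq A$ and $a\in R(A')$, then $\lambda(a,A')=\lambda(a,A)$.*
2. *If $b\in R(A)$ is adjacent to $a$, then $\lambda(b,A)=\lambda(a,A)$.*
3. *If $b\in K(A)$ is adjacent to $a$, then $S_b\subseteq\lambda(a,A)$.*
4. *If $a$ is seeded and $S_a\subseteq T$, then $S_a\subseteq\lambda(a,A)$.*

PROOF: Statement 1 follows from uniqueness at $A$. For statement 2, fix $i$ and take the union $D$ of the sets over which $a$ and $b$ respond. It is a small subset of $A$, so $a,b\notin Y^+(D)$, and lemma 7.6 applies.

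We prove statements 3 and 4 together, putting $b=a$ in the latter. Let $u'\in S_b$, and let $P_i$ be its part. Since $S_b\subseteq T$, the seed has no other variable in $P_i$. Let $u$ be the variable of $\lambda(a,A)$ in $P_i$, and let $a$ respond to it over $D_a$, where $|D_a|\le6$. Put

$$D=D_a\cup(S_b-u').$$

Then $D$ avoids $P_i$ and $|D|\le17$. Over $D$, the node $a$ responds to $u$ and the node $b$ responds to $u'$.

By (T2) the pair $D,S_b$ is tight. Its intersection is $S_b-u'$, so the minimality of the seed gives $b\notin Y^+(D)$.

We also need $a\notin Y^+(D)$. In statement 4 this has just been shown. In statement 3 we have $a\notin Y^+(S_b)$, since $Y^+(S_b)\subseteq K(A)$. If $a$ were in $Y^+(D)$, the edge $ab$ would join $Y^+(D)\setminus Y^+(S_b)$ to $Y^+(S_b)\setminus Y^+(D)$, contrary to the uncrossing lemma.

Lemma 7.6 now gives $u'=u$. ∎

#### 7.5.4 One node for each clique

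For a transversal $L$, let $R_L(A)$ be the set of nodes of $R(A)$ whose label at $A$ is $L$.

**Lemma 7.9 (locality)** *For $A\subseteq T$ we have $R_L(A)=R_L(A\cap L)$.*

PROOF: Put $A'=A\cap L$. Let $a\in R_L(A')$, so that $a\in Y^-(A)$. If $a$ were in $K(A)$, then $S_a\subseteq A\subseteq T$, and lemma 7.8(4) at $A'$ would give $S_a\subseteq L$. Then $a\in K(A')$, which is false. So $a\in R(A)$, and its label is $L$ by lemma 7.8(1).

Conversely, put $C=R_L(A)\setminus Y(A')$, and let $b\in Y(A)\setminus C$ be a neighbor of $C$. If $b\in R(A)$, then lemma 7.8(2) gives $b\in R_L(A)\setminus C\subseteq Y(A')$. If $b\in K(A)$, then lemma 7.8(3) gives $b\in K(A')$. So lemma 7.7, with $Z=Y(A')$, shows that $C$ is empty.

Thus $R_L(A)\subseteq Y(A')\setminus K(A)\subseteq R(A')$. The labels agree by lemma 7.8(1). ∎

**Lemma 7.10** *There is a set $A\subseteq T$ such that $R_T(A)$ contains a node that is not seeded.*

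PROOF: We first show that some $R_T(A)$ is non-empty. No edge joins nodes of $R(A)$ with different labels. So for $A\subseteq T$,

$$E(A)=h(K(A))+\sum_L\Delta\big(R_L(A)\mid K(A)\big). \tag{5}$$

Compare the coefficients of $x_T$ on the two sides. On the left it is $\beta_T\tau(\theta)\ne0$, since every other term of $E$ misses a variable of $T$.

The indicator of $a\in K(A)$ is zero or a monomial of degree at most 12. So $h(K(A))$ has degree at most $24<k$, and it contributes nothing. By lemmas 7.9 and 7.8(3), the summand for $L$ in (5) equals

$$\Delta\big(R_L(A\cap L)\mid K(A\cap L)\big).$$

For $L\ne T$ this ignores a variable of $T$, so it contributes nothing either. Hence the summand for $L=T$ is not identically zero, and $R_T(A)\ne\emptyset$ for some $A$.

Suppose that all nodes of this $R_T(A)$ are seeded. Let $S$ be maximal under inclusion among their seeds, and let $C$ be the non-empty set of those with seed $S$. Since $C$ is disjoint from $K(A)$, we have $S\not\subseteq A$.

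Let $b\in Y(A)\setminus C$ be a neighbor of $C$. It lies in $K(A)$ or in $R_T(A)\setminus C$. In either case it is seeded, so $S_b$ and $S$ are nested. In the first case $S_b\subseteq A$, so $S_b$ does not contain $S$. In the second case $S_b$ does not contain $S$, by the choice of $S$ and $C$. Therefore $S_b\subsetneq S$.

All these neighbors thus lie in

$$Z=\bigcup_{D\subsetneq S}Y^+(D).$$

By (T2) and the uncrossing lemma, $Z$ is optimal for $Z\cap X$. By the minimality of seeds it is disjoint from $C$. This contradicts lemma 7.7. ∎

We can now finish the proof of theorem 5.1. For each $T\in\mathcal H$, lemma 7.10 gives an auxiliary node $a_T$ that is not seeded, and that responds to each variable of $T$ over a set of size at most 6.

Suppose that $a_T=a_{T'}=a$, and fix $i$. The node $a$ responds to the variable of $T\cap P_i$ over some set $D$, and to the variable of $T'\cap P_i$ over some set $D'$, with $|D\cup D'|\le12$. Since $a$ is not seeded, $a\notin Y^+(D\cup D')$. By lemma 7.6 the two variables coincide. This holds for every $i$, so $T=T'$.

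The nodes $a_T$ are therefore distinct, and $\operatorname{aux}(E)\ge|\mathcal H|$. ∎
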